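# How Many Solves Does a Policy Need? Two-stage Stochastic Linear Programs with Log-concave Right-hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-stage stochastic linear program (2-SLP) is solved for many first-stage right-hand sides, one would like to replace future solves by a policy trained on past ones. We determine how many solves this takes when the right-hand side follows a known log-concave law of dimension $k$, with possibly dependent components. Accuracy is measured relative to $LR$, where $L$ is a Lipschitz constant of the objective and $R$ bounds the spread of the solutions and the sensitivity of the feasible set. We show that $k^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ solves yield a policy that is always feasible and has expected optimality gap at most $\varepsilon LR$, regardless of the numbers of variables, scenarios and optimal bases. The policy projects a kernel-weighted sum of past solutions onto the first-stage feasible set. The kernel depends only on the law, and we do not bound the cost of computing it. Under a stronger sensitivity assumption, and given a sampler for Gaussian tilts of the law, a second kernel takes polynomially many operations for fixed $\varepsilon$. Conversely, for small $\varepsilon$ and every log-concave law with $k\ge \mathrm{poly}(1/\varepsilon)$, a procedure that sees the recourse function only through solves and cuts needs $k^{\Omega(\varepsilon^{-1}\log(1/\varepsilon))}$ calls in the worst case. Without log-concavity, exponentially many calls can be necessary.

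## 1 Introduction

Consider the two-stage stochastic linear program (2-SLP)

$$
v^\star(b)=\min_{x\in\mathcal X(b)} f(x):=c^\top x+\mathbb E[Q(x,\tilde\omega)],\qquad 
\mathcal X(b):=\{x\in\mathbb R^{d_x}: Ax=b,\ x\ge0\}, \tag{1}
$$

where $A\in\mathbb R^{m_1\times d_x}$ and

$$
Q(x,\omega)=\min\{q^\top y: Wy=h(\omega)-T(\omega)x,\ y\ge0\}.
$$

The right-hand side is a random vector $\tilde b$ with law $\mathbb Q$, observed before $x$ is chosen. A *policy* is a measurable map $\phi$ from right-hand sides to first-stage decisions. It is trained on earlier solves of (1), and afterwards it has no access to the recourse function.

Sharma and Gangammanavar (2026) train such a policy by grouping past right-hand sides into cells with a common optimal basis. Their optimality guarantee covers the convex hull of each cell. They also give a sequential procedure whose termination argument waits until every optimal basis has been observed. They do not bound the number of solves, and their experiments vary at most five right-hand-side entries.

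A guarantee for many varying entries needs a different argument. The number of optimal bases can be exponential even with one parameter (Murty, 1980). Moreover, in high dimension a new right-hand side rarely lies in the convex hull of polynomially many old ones (Remark 3). We therefore ask whether polynomially many solves can produce a good policy at all, and if so, with what exponent. We answer both questions for every log-concave law, up to a constant factor in the exponent.

### 1.1 Relations to Parametric Optimization and Learning

Approximate multiparametric programming interpolates solutions over a simplicial partition of the parameter set (Bemporad and Filippi, 2006). Such partitions can be exponentially large in the dimension. Nemesch et al. (2026) give approximation schemes for one right-hand-side parameter. Misra et al. (2022) learn optimal active sets by sampling, which is effective when few active sets carry most of the probability. Linear decision rules scale to high dimension, and their loss can be estimated for each instance by duality (Kuhn et al., 2011), but more training does not remove that loss.

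Our estimator follows the low-degree algorithm of Linial et al. (1993), which estimates the leading coefficients of an orthogonal expansion. That method is normally applied to Gaussian or product laws. Bizeul and Klartag (2025) study the learning of scalar Lipschitz functions under log-concave laws, with bounds governed by the rate of polynomial approximation. We need no such rate, and the solutions returned by our solver need not depend continuously on $b$.

Our expansion comes from the moment map of Cordero-Erausquin and Klartag (2015). The associated diffusion, its linear eigenfunctions and its curvature bound are due to Kolesnikov (2014) and Klartag (2014); see also Fathi (2019). Counting eigenvalues through the Harnack inequality of Wang (1997) is a known technique; see Milman (2018). We combine these tools into a count that is polynomial in the dimension and uniform over log-concave laws, and we show that this count governs policy learning.

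### 1.2 Contributions

Let $\mathbb Q$ be a known log-concave law of dimension $k$, and let $L$ and $R$ be the scale parameters of assumptions A1–A4 in Section 3.

1. We construct an averaging operator that contracts right-hand sides linearly toward their mean. For a fixed contraction factor, it has only polynomially many eigenvalues above any fixed positive level (Theorem 1).
2. We prove that $k^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ solves at independent draws from $\mathbb Q$ give an always feasible policy with expected gap at most $\varepsilon LR$ (Theorem 2). An inexact solver adds only its own expected gap. This theorem counts solves and does not bound the time needed to compute the kernel.
3. Under a stronger sensitivity assumption, we give a randomized policy that uses $k^{O(\varepsilon^{-5})}$ solves and draws from explicit log-concave laws. Its arithmetic cost is polynomial for fixed $\varepsilon$, apart from one projection (Theorem 3).
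4. We show that the exponent in item 2 has the optimal order for *every* log-concave law, when $\varepsilon$ is small and $k\ge\mathrm{poly}(1/\varepsilon)$ (Theorem 4). The bound applies to adaptive procedures that see solutions, bases and cuts, and also to the storage of a policy. The hard instances have $O(\varepsilon^{-2}k\log k)$ first-stage variables and an exponentially large second stage.

### 1.3 A Motivating Example

In the economic dispatch application of Sharma and Gangammanavar (2026), the right-hand side can contain loads and available capacities at hundreds of locations. These quantities are correlated and obey joint physical limits. A Gaussian law conditioned on a polyhedron is a natural model for them, and so is the uniform law on a polytope of operating conditions. Both are log-concave, and in general neither has independent components in any linear coordinate system.

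### 1.4 Notations and Background

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|U\|_{L^p}=(\mathbb E\|U\|^p)^{1/p}$. The projection onto $\mathcal X(b)$ is $\Pi_b$. Outside (1), the letters $c$ and $C$ denote positive universal constants whose values may change.

A law is *log-concave of dimension $k$* if it has a log-concave density on a $k$-dimensional affine subspace. We write $\mathcal B$, $\bar b$ and $\Sigma$ for the support, mean and covariance of $\mathbb Q$. In orthonormal coordinates on that subspace, $\xi=\Sigma^{-1/2}(\tilde b-\bar b)\in\mathbb R^k$ has mean zero and identity covariance. For every seminorm $|\cdot|$ and every $p\ge2$,

$$
(\mathbb E|\xi|^p)^{1/p}\le Cp\,(\mathbb E|\xi|^2)^{1/2},
\qquad
\mathbb E\big|\,\|\xi\|/\sqrt k-1\big|\le Ck^{-1/6}. \tag{2}
$$

The first bound follows from Borell (1974), and the second from Guédon and Milman (2011).

We denote by $H$ a constant such that $\operatorname{dist}(x,\mathcal X(b))\le H\|b-b'\|$ for all $b,b'\in\mathcal B$ and $x\in\mathcal X(b')$. When these sets are nonempty, a finite $H$ exists (Hoffman, 1952).

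A pair $(\zeta,\zeta')$ is *exchangeable* if it has the same law as $(\zeta',\zeta)$. Its *operator* is $Su(\zeta)=\mathbb E[u(\zeta')\mid\zeta]$. This is a self-adjoint contraction on $L^2$, and it acts componentwise on vectors.

## 2 Policy Design

An average of solutions from different cells need not be optimal. However, it is feasible for the averaged right-hand side, and by convexity it costs at most the average cost. If the averaging preserves $\mathbb Q$, it therefore does not increase the expected cost.

We need two more properties. The averaged right-hand side should stay close to the observed one, so that feasibility is cheap to restore. The averaged solution should also lie close to a fixed function space of small dimension, so that it can be estimated from few solves. The following theorem provides both.

**Theorem 1.** *Let $\mathbb Q$ be log-concave of dimension $k\ge 1$, and let $\rho\in(0,1)$. There is an exchangeable pair $(\tilde b,\tilde b')$ with marginals $\mathbb Q$ whose operator $S$ is compact and positive semidefinite, and for which the following hold.*

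1. $\mathbb E[\tilde b'\mid\tilde b]=\bar b+\rho(\tilde b-\bar b)$.
2. *For every $\lambda>0$, at most $3(4k+1)^{2\lambda}$ eigenvalues of $S$, counted with multiplicity, exceed $\rho^\lambda$.*
3. *Every eigenfunction $e$ with eigenvalue above $\rho^\lambda$ satisfies $\|e\|_{L^4}\le(3/\rho)^\lambda\|e\|_{L^2}$.*

The pair is obtained by running a stationary diffusion for time $\ln(1/\rho)$. In the metric of the moment map, this diffusion has curvature at least $1/2$, and two independent points have mean squared distance at most $2k$. Its heat kernel therefore has bounded $L^2$ norm after time $\ln(4k+1)$, which limits the number of large eigenvalues. The proof is in Appendix A.

### 2.1 Data-driven Policy Approximation

We define the policy in a form that also covers Section 3.2. A *code* $\zeta$ is a random vector generated from $\tilde b$, possibly with independent auxiliary randomness. Our main choice is $\zeta=\tilde b$.

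Let $S$ be the operator of an exchangeable pair with the marginal law of $\zeta$, and suppose that $S$ is compact and positive semidefinite. Fix $\eta\in(0,1)$. Let $\sigma_1,\dots,\sigma_N$ be the eigenvalues above $\eta$, with orthonormal eigenfunctions $e_1,\dots,e_N$, and set

$$
K(\zeta,\zeta')=\sum_{j=1}^N\sigma_je_j(\zeta)e_j(\zeta').
$$

Let $x^0,\dots,x^n$ be the solutions returned at independent draws $b^0,\dots,b^n$ from $\mathbb Q$, with codes $\zeta^0,\dots,\zeta^n$. For a new right-hand side $b$ with code $\zeta$, the *kernel policy* is

$$
\psi(\zeta)=x^0+\frac1n\sum_{i=1}^nK(\zeta,\zeta^i)(x^i-x^0),
\qquad \phi(b)=\Pi_b\,\psi(\zeta). \tag{3}
$$

The projection is a convex quadratic program that involves only the first-stage constraints.

## 3 Kernel Policy for Two-Stage Stochastic Linear Programming

We make the following assumptions.

- **A1.** The law $\mathbb Q$ is known and log-concave of dimension $k\ge2$, and $\mathcal X(b)\ne\emptyset$ for all $b\in\mathcal B$.
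- **A2.** The convex function $f$ is finite and $L$-Lipschitz on $\mathcal D=\{x\ge0:Ax\in\mathcal B\}$.
- **A3.** A solve at $b$ returns a possibly random point of $\mathcal X(b)$, using independent randomness in each run. The point $\tilde x$ returned at $\tilde b$ and its mean $\bar x$ satisfy
$$\mathbb E[f(\tilde x)-v^\star(\tilde b)]\le\varepsilon_0,\qquad \|\tilde x-\bar x\|_{L^4}\le R.$$
- **A4.** At least one of the following holds:
  - (a) $\mathbb E\operatorname{dist}\big(\bar x,\mathcal X(2\tilde b-\bar b)\big)\le R$;
  - (b) $H\,\mathbb E\|\tilde b-\bar b\|\le R$.

Condition A4(a) asks that the first stage remain feasible when deviations from the mean are doubled. It involves no Hoffman constant. Condition A4(b) holds for every instance once $R$ is large enough. In either case, the simple policy $\Pi_b\bar x$ has expected gap at most $\varepsilon_0+LR$. Our aim is to reduce the second term by a factor $\varepsilon$.

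The next lemma splits the gap into errors from the solver, the restoration of feasibility, truncation and sampling. Expectations include the training data and an independent new right-hand side.

**Lemma 1.** *Assume A1–A3, and suppose that $\|e_j\|_{L^4}\le\Lambda$ for $j\le N$. Put $m(\zeta)=\mathbb E[\tilde x\mid\zeta]$ and $Y=Sm$. Then $Y\in\mathcal D$ almost surely, $\|Y-\bar x\|_{L^2}\le R$, and the policy (3) satisfies*

$$
\mathbb E[f(\phi(\tilde b))-v^\star(\tilde b)]
\le\varepsilon_0+L\Big(\mathbb E\operatorname{dist}(Y(\zeta),\mathcal X(\tilde b))+\eta R+2R\Lambda\sqrt{N/n}\Big).
$$

*Proof.* The set $\mathcal D$ is closed and convex, and $Y$ is obtained from $\tilde x$ by two conditional expectations. Hence $Y\in\mathcal D$. Jensen's inequality gives $\|Y-\bar x\|_{L^2}\le\|m-\bar x\|_{L^2}\le R$ and

$$
\mathbb Ef(Y)\le\mathbb Ef(m)\le\mathbb Ef(\tilde x)\le\mathbb Ev^\star(\tilde b)+\varepsilon_0. \tag{4}
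$$

Let $S_N$ be the integral operator with kernel $K$. Both $S$ and $S_N$ fix constants, and $\|S-S_N\|\le\eta$. Therefore

$$
\|Y-S_Nm\|_{L^2}=\|(S-S_N)(m-\bar x)\|_{L^2}\le\eta R. \tag{5}
$$

Given $x^0$, the mean of the function $\psi$ over the other training data is $x^0+S_N(m-x^0)=S_Nm$. Orthonormality, independence of the solves and the Cauchy–Schwarz inequality give

$$
\mathbb E\|\psi-S_Nm\|^2\le\frac1n\sum_{j=1}^N\sigma_j^2\,\mathbb E\big[e_j(\zeta^1)^2\|x^1-x^0\|^2\big]\le\frac{4R^2\Lambda^2N}{n}. \tag{6}
$$

Finally, projections are nonexpansive, so

$$
\|\phi(\tilde b)-Y\|\le\|\psi-Y\|+\operatorname{dist}(Y,\mathcal X(\tilde b)).
$$

Both $\phi(\tilde b)$ and $Y$ lie in $\mathcal D$. The claim follows from A2 and (4)–(6). ∎

### 3.1 Description of Policy Design using the Moment Map

> **Algorithm 1** (Static procedure: kernel policy for 2-SLP)
>
> 1. **Input:** $\mathbb Q$ and $\varepsilon\in(0,1/2]$. Set $\rho=1-\varepsilon/4$, $\lambda=(4/\varepsilon)\ln(4/\varepsilon)$ and $\eta=\rho^\lambda$.
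> 2. Form the kernel $K$ from the operator of Theorem 1, with $\zeta=\tilde b$.
> 3. Set $n=\lceil192\,\varepsilon^{-2}(16k+4)^{2\lambda}\rceil$. Solve (1) at $n+1$ independent draws from $\mathbb Q$.
> 4. **Output:** the policy (3).

**Theorem 2.** *Under A1–A4, Algorithm 1 makes $k^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ solves. Its policy is feasible for every $b\in\mathcal B$ and satisfies*

$$
\mathbb E[f(\phi(\tilde b))-v^\star(\tilde b)]\le\varepsilon_0+\varepsilon LR.
$$

*Proof.* Feasibility holds by construction. We bound the three terms in Lemma 1.

**Restoring feasibility.** Since $Am(b)=b$, part 1 of Theorem 1 gives $AY=\bar b+\rho(\tilde b-\bar b)$. Under A4(b), it follows that $\mathbb E\operatorname{dist}(Y,\mathcal X(\tilde b))\le(1-\rho)R$.

Under A4(a), let $x^+$ be the projection of $\bar x$ onto $\mathcal X(2\tilde b-\bar b)$, and let $s=(1-\rho)/(2-\rho)$. Then $(1-s)\rho+2s=1$, so $(1-s)Y+sx^+\in\mathcal X(\tilde b)$. Hence

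$$
\mathbb E\operatorname{dist}(Y,\mathcal X(\tilde b))\le s\,\mathbb E\big(\|Y-\bar x\|+\|\bar x-x^+\|\big)\le2(1-\rho)R.
$$

In both cases this term is at most $\varepsilon R/2$.

**Truncation.** We have $\eta\le e^{-\lambda\varepsilon/4}=\varepsilon/4$.

**Sampling.** Theorem 1 gives $N\le3(4k+1)^{2\lambda}$. Since $\rho\ge3/4$, we may take $\Lambda=4^\lambda$. The choice of $n$ then gives $2\Lambda\sqrt{N/n}\le\varepsilon/4$. ∎

The policy has several further properties.

1. Training does not require knowledge of $L$, $R$ or $H$. The trained policy consists of $N+1$ vectors in $\mathbb R^{d_x}$, and the same functions $e_j$ serve every 2-SLP with the given law.
2. The gap is measured with the true objective $f$. Each solve may use its own sample average approximation or a run of stochastic decomposition, provided A3 holds. The solver's error is not amplified, although the weights in (3) can be negative.
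3. By Markov's inequality, the expected fraction of right-hand sides with gap above $\epsilon_f$ is at most $(\varepsilon_0+\varepsilon LR)/\epsilon_f$. This is the fraction monitored by Sharma and Gangammanavar (2026).

**Remark 1.** For a Gaussian law, one can use the Ornstein–Uhlenbeck pair and Hermite polynomials. For the uniform law on a box, one can use a product of Legendre diffusions, in which the univariate polynomial of degree $j$ has eigenvalue $\rho^{j(j+1)/2}$. In both cases $\psi$ is an explicit polynomial of degree less than $\lambda$.

**Remark 2.** The theorem also covers changing second-stage forecasts. Suppose that the second-stage right-hand side is $h(\omega)+u$, with $u$ observed in advance. Add first-stage variables $u^+,u^-\ge0$ and the constraint $u^+-u^-=u$. This is again a problem of the form (1). Theorem 2 applies when $(\tilde b,\tilde u)$ is jointly log-concave and A1–A4 hold for the enlarged problem.

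**Remark 3.** The guarantee cannot come from interpolation inside convex hulls. If $\xi$ lies in the convex hull of independent copies $\xi^1,\dots,\xi^n$, then $\langle\xi^i,\xi/\|\xi\|\rangle\ge\|\xi\|$ for some $i$. By (2), this has probability at most $Ck^{-1/6}+Cne^{-c\sqrt k}$, which tends to zero when $n$ is polynomial in $k$.

### 3.2 Description of Policy Design using Sampling

For a general law, the kernel in Algorithm 1 is defined through a Monge–Ampère equation, and we do not know how to compute it efficiently. We now give a kernel that needs only sampling.

Let $\mu$ be the law of $\xi$. Its *Gaussian tilts* are the laws

$$
\mu_{t,\theta}(dx)\propto\exp\big(\langle\theta,x\rangle-t\|x\|^2/2\big)\,\mu(dx),\qquad t>0,\ \theta\in\mathbb R^k,
$$

together with $\mu_{0,0}=\mu$. They are log-concave, so standard approximate samplers apply to them (Lovász and Vempala, 2007). We count exact draws and real arithmetic operations, and we take $\bar b$ and $\Sigma^{-1/2}$ as given.

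**Theorem 3.** *Assume A1–A3 and $H\sqrt{k\|\Sigma\|}\le R$, and let $\varepsilon\in(0,1/2]$. There is a randomized policy, trained on $k^{O(\varepsilon^{-5})}$ solves, that is always feasible and has expected gap at most $\varepsilon_0+\varepsilon LR$. Training and each evaluation use $k^{O(\varepsilon^{-5})}$ draws from Gaussian tilts and standard normal laws, and $(d_x+m_1)k^{O(\varepsilon^{-5})}$ arithmetic operations. Each evaluation also uses one projection.*

The condition on $H$ implies A4(b). The two conditions agree up to a constant factor when the nonzero eigenvalues of $\Sigma$ are comparable. The proof, in Appendix B, encodes $\tilde b$ by a Gaussian vector and applies Lemma 1 to Hermite polynomials of that code.

## 4 A Matching Lower Bound

We consider procedures that know $A$ and $\mathbb Q$ and learn about a polyhedral objective $f$ through two kinds of *calls*. We refer to the affine pieces of $f$ as cuts.

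- An *evaluation* at a chosen $x$ returns a cut that attains $f(x)$.
- A *solve* at a chosen $b$ returns a basic optimal solution of the master problem that contains all cuts. It also returns a basis, that is, $d_x+1$ linearly independent active constraints with their coefficients.

Calls may be adaptive and randomized, and computation between calls is unrestricted. Any further cut generated by a decomposition algorithm counts as an evaluation.

We say that a policy *fails* if, on a set of right-hand sides of probability at least $1/2$, it is infeasible or has gap at least $5\varepsilon$.

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $0<\varepsilon\le c$ and $k\ge\varepsilon^{-C}$, and fix any log-concave law on $\mathbb R^k$ with nonsingular covariance. There is a random 2-SLP whose right-hand side consists of $k$ entries with this law and some constant entries. Its matrix $A$ is deterministic, and $d_x\le C\varepsilon^{-2}k\log k$. Every realization satisfies A1–A4 with $\varepsilon_0=0$ and $LR\le1$. For $M=k^{c\varepsilon^{-1}\log(1/\varepsilon)}$, the following hold.*

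1. *For any fixed set of at most $2^M$ policies, with probability at least $1/2$ all of them fail.*
2. *Any procedure that makes at most $M$ calls returns a failing policy with probability at least $1/2$.*

*In particular, if such a procedure always returns a feasible policy, its expected gap exceeds $\varepsilon$ on some instance.*

*Proof.* Let $\gamma=5C_0\varepsilon$, where $C_0\ge1$ is a universal constant fixed below, and let $\delta=21\gamma$. Let $D$ be the largest even integer with $(1-\delta)^D\ge3\delta$. For small $\varepsilon$, we have $c\varepsilon^{-1}\log(1/\varepsilon)\le D\le\gamma^{-2}$. Moreover,

$$
t-1+\delta\le t^D/3\qquad\text{for all }t\in[-1,1]. \tag{7}
$$

Indeed, the left side is nonpositive for $t\le1-\delta$. For larger $t$, it is at most $\delta\le(1-\delta)^D/3$.

**The instances.** Put $z=\xi/\sqrt k$. Let $\mathcal V$ be a $k^{-1/2}$-net of the unit sphere with $|\mathcal V|\le(3\sqrt k)^k$, and let $v(z)\in\mathcal V$ be a point nearest to $z/\|z\|$. By (2) and the assumption on $k$, both $k^{-1/2}$ and $\mathbb E|\|z\|-1|$ are at most $\gamma$. Thus

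$$
\mathbb E\|z-v(z)\|\le2\gamma,\qquad\mathbb P(\|z\|<1/2)\le2\gamma. \tag{8}
$$

Set $u_v=v^{\otimes D}$, so that $\langle u_v,u_{v'}\rangle=\langle v,v'\rangle^D$. Let $d=\lceil2\gamma^{-2}\ln(4|\mathcal V|^2)\rceil$, and let $G$ be a $d\times k^D$ matrix of independent standard normal entries. Let $\chi(t)=\max\{-1,\min\{1,t\}\}$ act componentwise, and put

$$
\hat g_v=d^{-1/2}\chi(Gu_v).
$$

Obtain $g_v$ by rounding each entry of $\hat g_v$ toward zero to a multiple of $\gamma d^{-1/2}$. Both vectors lie in the cube $\mathcal Y=[-d^{-1/2},d^{-1/2}]^d$, and $\|g_v-\hat g_v\|\le\gamma$. Define

$$
F(z,y)=\max\Big\{0,\ \max_{v\in\mathcal V}\big[\langle v,z\rangle-1+\delta-\langle g_v,y\rangle\big]\Big\}.
$$

The first-stage variables are $x=(z^+,z^-,y^+,y^-,w)\ge0$. With $b$ denoting the varying entries, the constraints are

$$
\sqrt k\,\Sigma^{1/2}(z^+-z^-)+w\bar b=b,\qquad y^++y^-=d^{-1/2}\mathbf 1,\qquad w=1.
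$$

The objective is $f(x)=F(z^+-z^-,y^+-y^-)$. Writing the maximum with an epigraph variable and surplus variables makes $f$ a recourse function with one scenario. The constraints fix $z^+-z^-=z$ and leave $y=y^+-y^-$ free in $\mathcal Y$.

The function $f$ is $2$-Lipschitz. A basic solution has $z_i^+z_i^-=0$ for all $i$, so its norm is at most $\|z\|+2$. The set $\mathcal X(2\tilde b-\bar b)$ contains a point of norm at most $2\|z\|+2$. By (2), assumptions A3 and A4(a) therefore hold with a universal $R\ge1$. Take $C_0=2R$. We will exhibit gaps of at least $\gamma$. Dividing $f$ by $C_0$ then gives $LR\le1$ and gaps of at least $5\varepsilon$.

**The optimal value is small.** Let $Z,Z'$ be standard normal variables with correlation $r\ge0$. The Hermite expansion of $\chi$ gives

$$
\mathbb E[\chi(Z)\chi(Z')]\ge(\mathbb E[Z\chi(Z)])^2r=\mathbb P(|Z|\le1)^2r\ge r/3.
$$

Apply Hoeffding's inequality to the $d$ rows of $G$, take a union bound over pairs, and account for rounding. With probability at least $3/4$,

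$$
\langle g_v,g_{v'}\rangle\ge\langle v,v'\rangle^D/3-3\gamma\qquad\text{for all }v,v'\in\mathcal V.
$$

On this event, the choice $y=g_{v(z)}$ and inequality (7) give

$$
\min_{y\in\mathcal Y}F(z,y)\le\|z-v(z)\|+3\gamma. \tag{9}
$$

**A fixed policy fails.** Fix a policy that does not depend on $G$. Let $y(z)\in\mathcal Y$ be its decision where it is feasible, and put $y(z)=0$ elsewhere. Let $I(z)$ be the indicator of $\|z\|\ge1/2$, and define

$$
U(G)=\mathbb E_z\big[I(z)\,|\langle\hat g_{v(z)},y(z)\rangle|\big],
\qquad
\kappa=\big\|\mathbb E_z\big[I(z)\,u_{v(z)}u_{v(z)}^\top\big]\big\|.
$$

The entries of $\hat g_v$ are independent, centered and bounded by $d^{-1/2}$. Hence $\mathbb EU\le d^{-1/2}\le\gamma$. Since $\chi$ is $1$-Lipschitz and $\|y(z)\|\le1$,

$$
|U(G)-U(G')|\le d^{-1/2}\,\mathbb E_z\big[I(z)\|(G-G')u_{v(z)}\|\big]\le\sqrt{\kappa/d}\,\|G-G'\|_F,
$$

where $\|\cdot\|_F$ is the Frobenius norm. Gaussian concentration gives

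$$
\mathbb P(U>2\gamma)\le\exp(-\gamma^2d/(2\kappa))\le\exp(-1/\kappa). \tag{10}
$$

To bound $\kappa$, let $z'=\xi'/\sqrt k$ be an independent copy of $z$. When $I(z)I(z')=1$,

$$
|\langle v(z),v(z')\rangle|\le4|\langle\xi,\xi'\rangle|/k+2/\sqrt k.
$$

Two applications of (2) give $\|\langle\xi,\xi'\rangle\|_{L^{2D}}\le CD^2\sqrt k$. Bounding the operator norm by the Frobenius norm, we obtain

$$
\kappa\le\Big(\mathbb E\big[I(z)I(z')\langle v(z),v(z')\rangle^{2D}\big]\Big)^{1/2}\le(CD^2/\sqrt k)^D\le k^{-D/4}. \tag{11}
$$

Suppose that (9) holds and $U\le2\gamma$. Wherever the policy is feasible, the cut indexed by $v(z)$ shows that its gap is at least

$$
\delta-4\gamma-\Big(2\|z-v(z)\|+|\langle\hat g_{v(z)},y(z)\rangle|\Big).
$$

By (8), the expression in parentheses has mean at most $8\gamma$. It is therefore at most $16\gamma$ with probability at least $1/2$. On that set the policy is infeasible or has gap at least $\gamma$.

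A union bound with (10) and (11) now proves the following. For any fixed set of at most $\frac14\exp(k^{D/4})$ policies, all of them fail with probability at least $1/2$. This gives part 1.

**Counting transcripts.** Every cut of every realization belongs to a fixed list of at most $1+|\mathcal V|(3/\gamma)^d$ affine functions. The answer to a call is determined by the query and at most $d_x+1$ items, each a member of this list or a first-stage constraint. For $k\ge\varepsilon^{-C}$, each call thus has at most $\exp(k^4)$ possible answers.

Once its random seed is fixed, a procedure with $M$ calls can return at most $\exp(Mk^4)$ policies. For $M\le k^{D/8}$ and $D\ge40$, this is at most $\frac14\exp(k^{D/4})$. Averaging over the seed proves part 2.

Finally, feasible policies have nonnegative gaps. Their expected gap, averaged over the instances, is therefore at least $5\varepsilon/4$. ∎

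Part 1 shows that no scheme that stores $M$ bits about the instance can succeed, however those bits are computed. Part 2 and Theorem 2 give the following conclusion.

**Corollary 1.** *Let $0<\varepsilon\le c$ and $k\ge\varepsilon^{-C}$, and let the varying right-hand-side entries have any known log-concave law of dimension $k$. Consider polyhedral instances satisfying A1–A4 with $\varepsilon_0=0$ and $LR\le1$. The smallest worst-case number of calls that yields a feasible policy with expected gap at most $\varepsilon$ is*

$$
k^{\Theta(\varepsilon^{-1}\log(1/\varepsilon))},
$$

*with universal constants in the exponent.*

**Remark 4.** Log-concavity cannot simply be dropped. Greedy selection and Hoeffding's inequality give a set $\mathcal V\subset\{\pm k^{-1/2}\}^k$ of at least $e^{k/8}$ vectors with pairwise inner products at most $1/2$. Let $z$ be uniform on $\mathcal V$, use the constraint $z^+-z^-=z$, and take the vectors $u_v$ to be orthonormal. For $\delta\le1/3$ we have $\langle v,v'\rangle-1+\delta\le\langle u_v,u_{v'}\rangle/3$, which replaces (7). The proof then applies with $v(z)=z$ and $\kappa=1/|\mathcal V|$. For this law, $e^{\Omega(k)}$ calls are necessary at a fixed accuracy.

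## 5 Conclusion

Under A1–A4, polynomially many past solves suffice for a feasible policy of any fixed relative accuracy. The policy does not need to identify optimal bases. In high dimension, the best exponent has order $\varepsilon^{-1}\log(1/\varepsilon)$ for every log-concave law, so the dependence among the right-hand-side entries affects it by at most a constant factor.

These are worst-case bounds, and the sample size in Algorithm 1 is too large to serve as a practical prescription. The lower bound uses exponentially large recourse problems and leaves room for better results on structured ones. It remains open whether the optimal exponent can be attained with an efficiently computable kernel for every log-concave law, and whether it can be attained when the law is unknown.

## Appendix: Omitted Proofs

### A Proof of Theorem 1

The statement is affine invariant, so we work with a centered log-concave law $\mu$ that has a density on $\mathbb R^k$. Until the last step, assume that $\mu=e^{-V}dx$, where $V$ is smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $0<\alpha\le\beta$. The final estimates will not depend on $\alpha$ or $\beta$.

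**Step 1: The moment map.** We need a smooth convex $\Phi$ such that $\nu=e^{-\Phi}dy$ is a probability measure, $\nabla\Phi$ pushes $\nu$ to $\mu$, and

$$
\beta^{-1}I\preceq\nabla^2\Phi\preceq\alpha^{-1}I. \tag{12}
$$

The existence of moment maps and Hessian bounds of this kind are known (Cordero-Erausquin and Klartag, 2015; Fathi, 2019). We derive the form we need from Caffarelli's contraction theorem. That theorem states that the Brenier map from $e^{-U_1}$ to $e^{-U_2}$ is $\sqrt{a_1/a_2}$-Lipschitz when $\nabla^2U_1\preceq a_1I$ and $\nabla^2U_2\succeq a_2I$ (Caffarelli, 2000; Chewi and Pooladian, 2023). It extends to $C^{1,1}$ potentials by mollification.

Let $\mathcal K$ be the set of functions that satisfy (12) in the sense of distributions and have $\Phi(0)=0$ and $\nabla\Phi(0)=0$. This set is convex and compact in $C^1_{\rm loc}$. For $\Phi\in\mathcal K$, let $\nabla\Psi$ be the Brenier map from $\nu_\Phi\propto e^{-\Phi}$ to $\mu$. Applying the contraction theorem to this map and its inverse shows that $\Psi$ satisfies (12). If $a$ is the minimizer of $\Psi$, then $\Psi(\cdot+a)-\Psi(a)\in\mathcal K$.

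This self-map of $\mathcal K$ is continuous. Along a convergent sequence of potentials, the Brenier maps are uniformly Lipschitz, and they are bounded at the origin by tightness. Every subsequential limit is a gradient of a convex function that pushes the limiting measure to $\mu$, so it is the limiting Brenier map. The minimizers converge by strong convexity.

The Schauder–Tychonoff theorem gives a fixed point, for which $\nabla\Psi(y)=\nabla\Phi(y-a)$. Since $\mu$ is centered and $\int\nabla\Phi\,d\nu_\Phi=0$,

$$
0=\int\langle\nabla\Phi(y)-\nabla\Phi(y-a),a\rangle\,d\nu_\Phi\ge\|a\|^2/\beta.
$$

Thus $a=0$. After adding a constant to $\Phi$, we obtain

$$
\log\det\nabla^2\Phi=-\Phi+V(\nabla\Phi). \tag{13}
$$

The right side is locally Lipschitz, and $\Phi$ is strictly convex. Interior regularity (Caffarelli, 1990) and Schauder estimates imply that $\Phi$ is smooth.

**Step 2: Linear eigenfunctions and curvature.** We recall the calculation of Kolesnikov (2014) and Klartag (2014). Give $\mathbb R^k$ the Riemannian metric $\nabla^2\Phi$, which is complete by (12). Subscripts denote derivatives, $(\Phi^{ij})=(\nabla^2\Phi)^{-1}$, and repeated indices are summed. Derivatives of $V$ are evaluated at $\nabla\Phi$.

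Differentiating (13) gives $\Phi^{ij}\Phi_{ijp}=-\Phi_p+V_i\Phi_{ip}$. The weighted Laplacian is therefore

$$
\mathcal Lu:=e^{\Phi}\partial_i(e^{-\Phi}\Phi^{ij}u_j)=\Phi^{ij}u_{ij}-V_ju_j,
\qquad\text{and}\qquad\mathcal L\Phi_p=-\Phi_p. \tag{14}
$$

Put $\Gamma(u,w)=\Phi^{ij}u_iw_j$ and $\Gamma_2(u)=\frac12\mathcal L\Gamma(u,u)-\Gamma(u,\mathcal Lu)$. By a linear change of $y$, with the dual change in the argument of $V$, we may assume that $\nabla^2\Phi=I$ at the point considered. Write $E_{pq}=\Phi_{pij}\Phi_{qij}$. Differentiating again gives, at that point,

$$
\mathcal L\Phi_{pq}=E_{pq}+V_{pq}-\delta_{pq},\qquad
\mathcal L\Phi^{pq}=E_{pq}-V_{pq}+\delta_{pq},
$$

$$
(\mathcal Lu)_p=\mathcal L(u_p)-\Phi_{pij}u_{ij}-V_{pj}u_j.
$$

Substituting and completing the square, we find

$$
\Gamma_2(u)=\sum_{i,j}\Big(u_{ij}-\tfrac12\Phi_{ijp}u_p\Big)^2+\Big(\tfrac14E_{pq}+\tfrac12V_{pq}+\tfrac12\delta_{pq}\Big)u_pu_q\ge\tfrac12\Gamma(u,u).
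$$

The last inequality uses the convexity of $V$.

We use four standard facts about a complete connected weighted manifold with probability measure $\nu$ and $\Gamma_2\ge\Gamma/2$ (Bakry et al., 2014, Section 3.2 and Chapter 5). Here $\mathsf d$ is the Riemannian distance and $P_t=e^{t\mathcal L}$.

- **(F1)** The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, and $P_t$ is a symmetric Markov semigroup. Every smooth $u$ with $u,\mathcal Lu\in L^2$ lies in the domain of its generator.
- **(F2)** For $p>1$ and $q=1+e^t(p-1)$, we have $\|P_tu\|_{L^q}\le\|u\|_{L^p}$.
- **(F3)** If $u$ is $1$-Lipschitz for $\mathsf d$, then $\mathbb E_\nu e^{s(u-\mathbb E_\nu u)}\le e^{s^2}$ for all real $s$.
- **(F4)** For bounded measurable $u$, the inequality of Wang (1997) holds:
$$
(P_tu(y))^2\le P_t(u^2)(y')\exp\Big(\frac{\mathsf d(y,y')^2}{2(e^t-1)}\Big).
$$

Draw $y$ from $\nu$, draw $y'$ from $P_{\ln(1/\rho)}(y,\cdot)$, and take the pair $(\nabla\Phi(y),\nabla\Phi(y'))$. It is exchangeable with marginals $\mu$. Since $\nabla\Phi$ is a bijection, its operator $S$ is unitarily equivalent to $P_{\ln(1/\rho)}$ and is positive semidefinite. Part 1 follows from (14) and (F1). By (F2),

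$$
\|Su\|_{L^{1+(p-1)/\rho}}\le\|u\|_{L^p}\qquad\text{for all }p>1. \tag{15}
$$

**Step 3: Counting eigenvalues.** Measuring the length of a straight segment gives the bound of Kolesnikov (2014),

$$
\mathsf d(y,y')^2\le\langle\nabla\Phi(y)-\nabla\Phi(y'),\,y-y'\rangle.
$$

Integration by parts gives $\int\langle\nabla\Phi(y),y\rangle\,d\nu=k$ and $\int\nabla\Phi\,d\nu=0$. Hence the function

$$
r(y)=\Big(\int\mathsf d(y,y')^2\,d\nu(y')\Big)^{1/2}
$$

satisfies $\mathbb E_\nu r^2\le2k$. It is $1$-Lipschitz by the triangle inequality.

Take $t=\ln(4k+1)$, so that the coefficient in (F4) is $\tau=1/(8k)$. Multiply (F4) by $e^{-\tau\mathsf d(y,y')^2}$, integrate in $y'$, and apply Jensen's inequality. This gives

$$
(P_tu(y))^2\le e^{\tau r(y)^2}\|u\|_{L^2}^2.
$$

The density of $P_t(y,\cdot)$ with respect to $\nu$ thus has squared $L^2$ norm at most $e^{\tau r(y)^2}$.

Let $Z$ be an independent standard normal variable and $\bar r=\mathbb E_\nu r$. By (F3), the Hilbert–Schmidt norm satisfies

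$$
\|P_t\|_{\rm HS}^2\le\mathbb E_\nu e^{\tau r^2}
=\mathbb E\,e^{\sqrt{2\tau}Zr}
\le\mathbb E\,e^{\sqrt{2\tau}Z\bar r+2\tau Z^2}
=\frac{\exp\big(\tau\bar r^2/(1-4\tau)\big)}{\sqrt{1-4\tau}}
\le\sqrt{2e}<3.
$$

Therefore $-\mathcal L$ has discrete spectrum $(\lambda_j)$ with $\sum_j(4k+1)^{-2\lambda_j}\le3$. The eigenvalues of $S$ are $\rho^{\lambda_j}$, and part 2 follows.

**Step 4: General log-concave laws.** Convolve $\mu$ with $N(0,I/\ell)$, multiply the density by $e^{-\|x\|^2/(2\ell)}$, normalize and recenter. The resulting laws $\mu_\ell$ satisfy the regularity assumption. They converge weakly to $\mu$ as $\ell\to\infty$, with bounded second moments.

The laws of the corresponding pairs are tight. A subsequence converges to the law of an exchangeable pair $(x,x')$ with marginals $\mu$. Let $S$ be its operator. For bounded continuous $u$, the relations

$$
\mathbb E[(x'-\rho x)u(x)]=0,\qquad\mathbb E[u(x)u(x')]\ge0
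$$

pass to the limit, the first by uniform integrability. This gives part 1 and positive semidefiniteness. Inequality (15) is equivalent to a bound on $\mathbb E[u(x)w(x')]$ by a product of norms. That bound passes to the limit for bounded continuous $u,w$ and extends by approximation.

Suppose that the spectral subspace of $S$ for $(\rho^\lambda,1]$ has dimension greater than $3(4k+1)^{2\lambda}$. Choose a finite-dimensional subspace of it that also exceeds this dimension. On that subspace, the quadratic form

$$
\mathbb E[u(x)u(x')]-\rho^\lambda\,\mathbb E[u(x)^2]
$$

is positive definite. It remains so when a basis is replaced by sufficiently close bounded continuous functions. By weak convergence, the corresponding form for $\mu_\ell$ is positive definite on their span for large $\ell$ in the subsequence. The min–max principle then contradicts Step 3. This proves part 2, and since $\lambda$ is arbitrary, $S$ is compact.

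Finally, let $j$ be the least integer with $\rho^{-j}\ge3$, so that $\rho^{-j}\le3/\rho$. Iterating (15) shows that $S^j$ is a contraction from $L^2$ to $L^4$. If $Se=\sigma e$ with $\sigma>\rho^\lambda$, then

$$
\|e\|_{L^4}\le\sigma^{-j}\|e\|_{L^2}\le(3/\rho)^\lambda\|e\|_{L^2}.
$$

This proves part 3. ∎

### B Proof of Theorem 3

We use the stochastic localization process of Eldan (2013). It is viewed as a transport from Gaussian noise by Mikulincer and Shenfeld (2024), and its Euler discretization is used for sampling by El Alaoui et al. (2022).

Let $B_t$ be a standard Brownian motion independent of $\xi$, and put $\theta_t=t\xi+B_t$. Let $a(t,\theta)$ be the mean of $\mu_{t,\theta}$, and write $a_t=a(t,\theta_t)$. We use the following facts; see Klartag and Lehec (2025).

- Given $(\theta_s)_{s\le t}$, the vector $\xi$ has law $\mu_{t,\theta_t}$.
- The process $\bar B_t=\theta_t-\int_0^ta_s\,ds$ is a standard Brownian motion.
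- The Jacobian of $a(t,\cdot)$ is the covariance of the tilt, which is at most $I/t$.
- The covariance $\mathsf A_t$ of $\mu_{t,\theta_t}$ satisfies $da_t=\mathsf A_t\,d\bar B_t$ and $\mathbb E\operatorname{tr}\mathsf A_t^2\le Ck$ for all $t>0$. This bound is due to Guan (2024).

In particular,

$$
\|a_t-a_s\|_{L^2}\le C\sqrt{k|t-s|}. \tag{16}
$$

**A Gaussian code.** Let $\Delta=c\varepsilon^2/\ln^2(1/\varepsilon)$, $J=\lceil\Delta^{-2}\rceil$ and $\rho=1-\Delta^2$. The code is the standard Gaussian vector $\zeta=(\zeta_0,\dots,\zeta_{J-1})\in\mathbb R^{kJ}$ with

$$
\zeta_j=\Delta^{-1/2}(\bar B_{(j+1)\Delta}-\bar B_{j\Delta}).
$$

For $g\in\mathbb R^{kJ}$, define $\vartheta_0=0$ and

$$
\vartheta_{j+1}=\vartheta_j+\Delta\,a(j\Delta,\vartheta_j)+\sqrt\Delta\,g_j,\qquad\Xi(g)=\frac{\vartheta_J}{J\Delta}.
$$

For $j\ge1$, step $j$ is $(1+1/j)$-Lipschitz in $\vartheta_j$. These factors telescope, so

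$$
\|\Xi(g)-\Xi(g')\|\le\Delta^{-1/2}\sum_{j=0}^{J-1}\frac{\|g_j-g_j'\|}{j+1}. \tag{17}
$$

The values $\theta_{j\Delta}$ satisfy the same recursion with inputs

$$
\zeta_j+\Delta^{-1/2}\int_{j\Delta}^{(j+1)\Delta}(a_s-a_{j\Delta})\,ds.
$$

Also, $\|\xi-\theta_{J\Delta}/(J\Delta)\|_{L^2}=\sqrt{k/(J\Delta)}\le\sqrt{k\Delta}$. Thus (16) and (17) give

$$
\|\xi-\Xi(\zeta)\|_{L^2}\le C\sqrt{k\Delta}\,\ln(1/\Delta). \tag{18}
$$

**The gap with exact codes.** Let $\zeta'=\rho\zeta+\sqrt{1-\rho^2}\,Z$, where $Z$ is an independent standard Gaussian vector, and let $S$ be the operator of $(\zeta,\zeta')$. Then $\|\zeta_j-\zeta_j'\|_{L^2}=\Delta\sqrt{2k}$. By (17), $\|\Xi-S\Xi\|_{L^2}$ is also at most $C\sqrt{k\Delta}\ln(1/\Delta)$.

Put $\hat\xi(\zeta)=\mathbb E[\xi\mid\zeta]$. Conditional expectations are contractions, so for a small enough constant in the definition of $\Delta$,

$$
\|\xi-S\hat\xi\|_{L^2}\le2\|\xi-\Xi\|_{L^2}+\|\Xi-S\Xi\|_{L^2}\le\varepsilon\sqrt k/4.
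$$

The vector $Y$ of Lemma 1 satisfies $AY=\bar b+\Sigma^{1/2}S\hat\xi$. The assumption on $H$ gives $\mathbb E\operatorname{dist}(Y,\mathcal X(\tilde b))\le\varepsilon R/4$.

Take $\eta=\varepsilon/4$. The retained eigenfunctions are normalized Hermite products of degree at most $D=\lceil\Delta^{-2}\ln(4/\varepsilon)\rceil$. Hence $N\le(kJ+1)^D$, and Gaussian hypercontractivity allows $\Lambda=3^{D/2}$. With $n=\lceil64\varepsilon^{-2}3^DN\rceil$, Lemma 1 bounds the expected gap by $\varepsilon_0+3\varepsilon LR/4$.

**Computing the codes.** Given $\xi$, simulate $\theta$ at the times $s_l=l\Delta/P$, where $P$ is a positive integer. Conditionally on this path, draw independent vectors $\xi_l\sim\mu_{s_l,\theta_{s_l}}$, and set

$$
\hat\zeta_j=\Delta^{-1/2}\Big(\theta_{(j+1)\Delta}-\theta_{j\Delta}-\frac\Delta P\sum_{l=jP}^{(j+1)P-1}\xi_l\Big).
$$

The errors $\xi_l-a_{s_l}$ are conditionally independent and centered, and each has second moment at most $k$. Together with (16), this gives $\|\hat\zeta-\zeta\|_{L^2}\le C\sqrt{Jk/P}$. Each $\xi_l$ has marginal law $\mu$. By (2), both codes therefore have $L^p$ norm at most $CJp\sqrt k$ for $p\ge2$.

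Every retained Hermite product satisfies

$$
|e(g)-e(g')|\le(CD)^D\|g-g'\|(1+\|g\|+\|g'\|)^D.
$$

Square this inequality, bound one factor $\|g-g'\|$ by $\|g\|+\|g'\|$, and apply the Cauchy–Schwarz inequality. We obtain

$$
\upsilon:=\max_{j\le N}\|e_j(\hat\zeta)-e_j(\zeta)\|_{L^2}\le(CDJk)^{CD}P^{-1/4}.
$$

Choose $P=(DJk/\varepsilon)^{O(D)}$ so that $\upsilon\le\varepsilon/(24N)$, and use the computed codes in (3). Training and test codes are independent, so each product $e_j(\zeta)e_j(\zeta^i)$ changes by at most $3\upsilon$ in $L^2$. Since $\|x^i-x^0\|_{L^2}\le2R$, the vector $\psi$ changes by at most $6NR\upsilon\le\varepsilon R/4$ in mean. The projection preserves feasibility and is nonexpansive, so the expected gap is at most $\varepsilon_0+\varepsilon LR$.

Finally, $D=O(\varepsilon^{-4}\log^5(1/\varepsilon))$ and $k\ge2$. Thus $n$, $N$, $J$ and $P$ are all at most $k^{O(\varepsilon^{-5})}$, which gives the stated counts. ∎
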